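# The Frozen One-Step Solution of the Noisy Ising Perceptron Is Exact at Large Load

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A perceptron with $N$ binary weights is trained by counting errors on $\alpha N$ Gaussian examples, labelled by a teacher whose field is corrupted by Gaussian noise. The replica method predicts that the ground state is given by the replica symmetric saddle point of zero entropy. We prove this when $\alpha$ exceeds the annealed threshold $1.448\ldots$ by a fixed amount and the product of $\alpha$ and the signal-to-noise ratio is large enough. This covers every noise level at large load, and every such load at low noise. In this regime we determine the minimal training error and the generalization error of all minimizers, and show that the overlap of two near-minimizers takes only two values. The predicted $(\ln\alpha/\alpha)^2$ decay follows, with its constant. For fixed noise and large $\alpha$ we also find the free energy at all temperatures up to a constant multiple of $\alpha$, a range that includes the freezing transition. For low noise we prove that the learning curve jumps, and that optimal learning is still not reached at any of the loads above.

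## 1. Introduction

A binary student that sees only part of its teacher's inputs must in effect learn from noisy labels. Sporre [1] analysed this problem with the frozen one-step replica symmetry breaking (RSB) ansatz of Krauth and Mézard [2], following the treatment of realizable rules in [3]. The ansatz gives a simple rule: cool the replica symmetric (RS) solution until its entropy vanishes, and keep that state at all lower temperatures. For the perceptron it predicts an excess generalization error of order $(\ln\alpha/\alpha)^2$ and, at low noise, a discontinuous transition that stops short of the teacher. Haussler, Kearns, Seung and Tishby [4] obtained an upper bound of the same order by a union bound.

Exact learning curves have since been proved for Bayes-optimal learning [5] and for convex losses [6]. Error counting on noisy data is in neither class. For the Ising perceptron without a teacher, the RS formula is known at small load [7,8]. The zero-entropy prediction for the storage capacity was established by Ding and Sun [9] and Huang [10], with their numerical conditions verified by Shmalo [11]. Gong and Li [12] showed that typical zero-error solutions are isolated, and freezing at positive temperature was studied with replicas in [13].

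Variational formulas for perceptron free energies at every temperature have also appeared recently [14,15]; the survey in [15] includes versions with random Lipschitz potentials. These formulas optimize over a functional order parameter, and do not by themselves say that the frozen ansatz is the optimizer. To our knowledge that ansatz has not been proved for a ground state with a positive fraction of errors, and the learning curve of [1] has remained open.

Here we prove it on an open, unbounded set of loads and noise levels. The formulas are exact at each point of this set, and no numerical condition is assumed. The threshold that defines the set is large, and we do not compute it.

The proof takes moments conditionally on a TAP-type iteration. This method is due to Bolthausen [16] and was applied to perceptrons in [8–10]. We use an iteration with orthogonal increments, as in [17], a Gaussian decomposition of the kind found in [18], and a truncated second moment, as in Talagrand's treatment of the $p$-spin model [7]. Two further points let the argument reach the zero-entropy temperature. In the upper bound, each student is examined at the first step at which it has a large projection on the iterates, so a local estimate suffices. In the lower bound, the sparsity of the wrong weights and the jump of the loss control all overlaps analytically.

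Section 2 gives the model and the results. Section 3 solves the model at a fixed distance from the teacher, and section 4 optimizes over the distance. The saddle point equations are analysed in appendix A and their asymptotics in appendix B.

## 2. The Ising Perceptron with a Noisy Teacher

Fix a teacher $v\in\{\pm1\}^N$ and $0<\gamma<1$. There are $M=\lfloor\alpha N\rfloor$ examples, with labels
$$
\tau^\mu=\operatorname{sgn}\Big(\gamma\, v\cdot\xi^\mu/\sqrt N+\sqrt{1-\gamma^2}\,\omega^\mu\Big),
$$
where all $\xi^\mu_i$ and $\omega^\mu$ are independent standard Gaussians. For a student $w\in\{\pm1\}^N$ put
$$
E(w)=\#\{\mu:\tau^\mu w\cdot\xi^\mu<0\},\qquad Z(\beta)=\sum_w e^{-\beta E(w)} .
$$
If $w$ differs from $v$ in a fraction $d=d(w)$ of its weights, its generalization error is
$$
\epsilon_g(d)=\frac1\pi\arccos\big(\gamma(1-2d)\big).
$$
The optimal value is $\epsilon_{opt}=\epsilon_g(0)$. We write
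$$
\lambda=\frac{\gamma}{\sqrt{1-\gamma^2}},\qquad A=\alpha\lambda^2 .
$$

The limit $N\to\infty$ is always taken first. Random quantities converge in probability, and "whp" means with probability tending to one. The letter $z$ denotes a standard Gaussian, $\varphi$ its density and $H$ its upper tail. The binary entropy in natural units is $h(d)$.

### 2.1. Replica Symmetric Theory

For $0<d<1/2$ let
$$
D=d(1-d),\qquad L=\ln\frac1d,\qquad \theta=\frac{2\sqrt D}{1-2d},\qquad\delta=d^{1/50}.
$$
Let $\kappa$ have the law of $\tau^\mu v\cdot\xi^\mu/(\theta\sqrt N)$. Its density is $\varrho(k)=2\theta\varphi(\theta k)H(-\lambda\theta k)$. Put $\ell(y)=\ln(1+e^y)$, $p=\ell'$ and
$$
V_r(k)=\ln\Big[1-(1-e^{-\beta})H\big(k/\sqrt{1-r}\big)\Big],\qquad V=V_0 .
$$
The RS functional is
$$
\mathcal G(r,\hat r)=G_{\rm r}(r)+G_{\rm s}(\hat r)-\tfrac D2\hat r(1-r),\tag{2.1.1}
$$
$$
G_{\rm r}(r)=\alpha\,\mathbb EV_r(\kappa+\sqrt r z),\qquad G_{\rm s}(\hat r)=\min_\nu\big\{\mathbb E\ell(\nu+\sqrt{\hat r}z)-\nu d\big\}.
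$$
The minimizer $\nu(\hat r)$ is determined by $\mathbb Ep(\nu+\sqrt{\hat r}z)=d$. This is the functional $-\beta f_{RS}$ of [1], whose variables $R,\hat R,q,\hat q$ equal $1-2d$, $-\nu/2$, $1-4D(1-r)$, $\hat r/4$.

Gaussian integration by parts gives $G_{\rm r}'=-D\hat Q/2$ and $G_{\rm s}'=D(1-Q)/2$, where
$$
\hat Q(r)=\frac\alpha D\,\mathbb EV_r'(\kappa+\sqrt rz)^2,\qquad Q(\hat r)=\frac1D\operatorname{Var}p\big(\nu(\hat r)+\sqrt{\hat r}z\big).
$$
The saddle point equations are therefore
$$
q=Q(\hat q),\qquad \hat q=\hat Q(q).\tag{2.1.2}
$$

Call $(d,\beta)$ *admissible* if
$$
\alpha\ge1,\qquad d\le d_0,\qquad 0<\alpha\beta^2\le6\sqrt d\,L,
$$
where $d_0$ is a small absolute constant. The constants $C,c_0>0$ below are absolute and do not depend on $d_0$. Decreasing $d_0$ makes $\beta/\delta$, and $\delta$ times any fixed power of $L$, as small as we wish. Set $\Sigma=\alpha\beta^2/(\pi\sqrt{2d})$, so that $\Sigma\le1.36L$.

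Let $\zeta,\eta$ be independent sequences of standard Gaussians, independent of $\kappa$. For square-summable sequences $a,u$ define
$$
n_a=\sqrt{\alpha/D}\;V'_{|a|^2}(\kappa+a\cdot\zeta),\qquad m_u=\frac{p(\nu(|u|^2)+u\cdot\eta)-d}{\sqrt D}.
$$

**Lemma 1.** *Let $(d,\beta)$ be admissible.*

*(a) For $r\le1/2$ we have $|\hat Q'|\le CL$. For $\hat r\le 3L/2$ we have*
$$
|Q'|\le C\delta,\qquad \mathbb Ep(\nu+\sqrt{\hat r}z)^2\le\delta D,\qquad \nu=-L-\hat r/2+O(1).
$$
*The system (2.1.2) has exactly one solution with $q\le\delta$, and it satisfies $0<\hat q\le1.4L$.*

*(b) On the balls $|a|^2\le1/2$ and $|u|^2\le3L/2$,*
$$
\|n_a-n_{a'}\|_2\le C\sqrt L\,|a-a'|,\qquad\|m_u-m_{u'}\|_2\le C\sqrt{L\delta}\,|u-u'| .
$$

*(c) The value $\phi(d,\beta)=\mathcal G(q,\hat q)$ is smooth, and*
$$
\phi=h(d)-\alpha\beta\epsilon_g(d)+d\Sigma+\mathcal R,
$$
*where $\mathcal R$ and its first two derivatives in $(\ln d,\ln\beta)$ are $O(d\sqrt\delta)$.*

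The RS energy and entropy are $\mathcal E=-\partial_\beta\phi$ and $s=\phi+\beta\mathcal E$.

### 2.2. Replica Symmetry Breaking

The frozen ansatz selects a solution of
$$
s(d,\beta)=0,\qquad\partial_d\phi(d,\beta)=0.\tag{2.2.1}
$$

**Lemma 2.** *Let $\alpha\geq 1$.*

*(a) For $d\le d_0$, the entropy has exactly one admissible zero $\beta_c(d)$, and is positive below it. The energy $\mathcal E_0(d)=\mathcal E(d,\beta_c(d))$ is smooth and tends to $\alpha\epsilon_{opt}$ as $d\to0$.*

*(b) Let $A$ exceed an absolute constant, and restrict to $d\le A^{-3/2}$. Then $\partial_d^2\phi<0$ at admissible points, and $\mathcal E_0$ is strictly convex with an interior minimizer $d_*$. The pair $d_*$, $\beta_*=\beta_c(d_*)$ is the only admissible solution of (2.2.1) in this range.*

*(c) Put $\mathcal E_*=\mathcal E_0(d_*)$. As $A\to\infty$, uniformly in $\alpha\ge1$,*
$$
d_*\sim\frac{81\pi^2}{128}\Big(\frac{\ln A}A\Big)^2,\qquad\beta_*\sim\frac{3\pi\ln A}{2\alpha\lambda},
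$$
$$
\epsilon_g(d_*)-\epsilon_{opt}\sim3\Big(\epsilon_{opt}-\frac{\mathcal E_*}\alpha\Big)\sim\frac{81\pi}{64}\,\lambda\Big(\frac{\ln A}{A}\Big)^2 .
$$

Lemmas 1 and 2 are proved in the appendices. Let $q_*$ be the value of $1-4D(1-q)$ at $(d_*,\beta_*)$. Let
$$
\alpha_{GD}=\sup_{0<d<1}\frac{h(d)}{-\ln\big(1-\frac1\pi\arccos(1-2d)\big)}
$$
be the annealed threshold of Gardner and Derrida [19]. Numerically it is $1.448\ldots$, and the choice $d=1/2$ shows that it is at least $1$.

**Theorem 1 (ground states).** *For every $\alpha_1>\alpha_{GD}$ there is $A_0$ such that the following holds whenever $\alpha\ge\alpha_1$ and $A\ge A_0$. Let $0\le\varepsilon_N\to0$ and $\mathcal M=\{w:E(w)\le\min E+\varepsilon_NN\}$.*

1. *$\min E/N\to\mathcal E_*$.*
2. *$d(w)\to d_*$ uniformly over $w\in\mathcal M$.*
3. *The distance from $w\cdot w'/N$ to the set $\{q_*,1\}$ tends to zero uniformly over $w,w'\in\mathcal M$. If $\varepsilon_N\to0$ slowly enough, some pair in $\mathcal M$ has overlap tending to $q_*$.*

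At fixed $\gamma$, every rule that minimizes the training error therefore has the learning curve
$$
\epsilon_g-\epsilon_{opt}\sim\frac{81\pi}{64}\,\frac{(1-\gamma^2)^{3/2}}{\gamma^3}\Big(\frac{\ln\alpha}\alpha\Big)^2,\qquad\alpha\to\infty.\tag{2.2.2}
$$

**Theorem 2 (freezing).** *For every $\gamma\in(0,1)$ there are $K$ and $\alpha_0$ such that, for $\alpha\ge\alpha_0$,*
$$
\frac1N\ln Z(\beta)\to\begin{cases}\max\{\phi(d,\beta):d\le d_0,\ \beta<\beta_c(d)\},&K/\alpha\le\beta<\beta_*,\\[2pt]-\beta\mathcal E_*,&\beta\ge\beta_*.\end{cases}
$$
*In the first case the limit exceeds $-\beta\mathcal E_*$ and is attained at an RS saddle point of positive entropy. For $\beta>\beta_*$, a Gibbs student has $E/N\to\mathcal E_*$ and $d\to d_*$.*

Since $\beta_*\to0$, the law (2.2.2) also holds at every fixed temperature.

**Theorem 3 (the transition at low noise).** *Fix $\alpha_1>\alpha_{GD}$. There are $\alpha_-\in(0,1)$, $d_1>0$ and $\gamma_1<1$ with the following properties for $\gamma_1<\gamma<1$.*

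1. *For each $\alpha\ge\alpha_-$ we have $A^{-3/2}\le d_1/2$, and whp no minimizer of $E$ has $d\in[A^{-3/2},d_1]$.*
2. *At $\alpha=\alpha_-$, whp all minimizers have $d>d_1$.*
3. *For $\alpha\ge\alpha_1$, all minimizers have $d\to d_*\in(0,A^{-3/2})$.*

## 3. Students at a Fixed Distance from the Teacher

Fix $\alpha\ge1$, $d\le d_0$ and a sequence $\iota_N\to0$ with $\iota_N\ge N^{-1/4}$. The *shell* is the set $\{w:|d(w)-d|\le\iota_N\}$, and $Z_d$ is its partition function.

**Proposition 3.** *(a) For every $\beta>0$,*
$$
\frac1N\ln Z_d(\beta)\to\psi(d,\beta):=\begin{cases}\phi(d,\beta),&\beta\le\beta_c(d),\\-\beta\mathcal E_0(d),&\beta\ge\beta_c(d).\end{cases}
$$
*The minimum of $E/N$ on the shell tends to $\mathcal E_0(d)$.*

*(b) Let $q_0$ be the value of $1-4D(1-q)$ at $\beta_c(d)$. Whp, any two students in the shell with $E\le N\mathcal E_0(d)+o(N)$ have overlap $q_0+o(1)$ or $1-o(1)$. For every $\varepsilon>0$, whp there are two students with $E\le N(\mathcal E_0(d)+\varepsilon)$ whose overlap is within $\varepsilon$ of $q_0$.*

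In the proof $(d,\beta)$ is admissible unless stated otherwise.

### 3.1. Conditioning

By symmetry take $v=\mathbf 1$, and identify a student with its set $S$ of wrong weights. Put
$$
x=x(S)=\frac{\mathbf 1_S-d\mathbf 1}{\sqrt{ND}} .
$$
On the shell $|x|\to1$. Split $\tau^\mu\xi^\mu$ into its independent components along $\mathbf 1$ and orthogonal to $\mathbf 1$. The vector $\mathbf y(S)$ of stabilities $\tau^\mu w\cdot\xi^\mu/(2\sqrt{ND})$ then satisfies
$$
\mathbf y(S)=\kappa+Gx+o(\sqrt N)
$$
in Euclidean norm, uniformly on the shell. Here $\kappa$ has independent coordinates of density $\varrho$, and $G$ is an independent $M\times N$ standard Gaussian matrix.

The energy is the number of negative coordinates of $\mathbf y$. If $|\mathbf y-\mathbf y'|^2\le\varepsilon^3N$, then
$$
\#\{y'_\mu<-\varepsilon\}-\varepsilon N\le\#\{y_\mu<0\}\le\#\{y'_\mu<\varepsilon\}+\varepsilon N.\tag{3.1.1}
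$$

**Two orthonormal systems.** Let $U(\hat r)=\mathbb Em_um_{u'}$, where $|u|^2=|u'|^2=\hat q$ and $u\cdot u'=\hat r$. Let $\hat U(r)=\mathbb En_an_{a'}$, where $|a|^2=|a'|^2=q$ and $a\cdot a'=r$. Their Hermite expansions show that they increase strictly on $[0,\hat q]$ and $[0,q]$. Also $U(0)=0$, $U(\hat q)=q$, $\hat U(0)>0$ and $\hat U(q)=\hat q$.

Start from $q_0=\hat q_0=0$ (in this iteration only, $q_0$ denotes the starting value), and set $\hat q_j=\hat U(q_{j-1})$, $q_j=U(\hat q_j)$. Both sequences increase strictly. Lemma 1(b) gives
$$
\hat q-\hat q_{j+1}\le CL(q-q_j),\qquad q-q_{j+1}\le CL\delta(\hat q-\hat q_{j+1}),\tag{3.1.2}
$$
so $q_j\to q$ and $\hat q_j\to\hat q$. Put $a_j^*=\sqrt{q_j-q_{j-1}}$ and $u_j^*=\sqrt{\hat q_j-\hat q_{j-1}}$.

The martingales $\mathbb E[m_{u^*}\mid\eta_1,\dots,\eta_j]$ and $\mathbb E[n_{a^*}\mid\kappa,\zeta_1,\dots,\zeta_{j-1}]$, for $j\geq 1$, have second moments $q_j$ and $\hat q_j$. Write their increments, starting from zero, as $a_j^*\mathsf e_j$ and $u_j^*\mathsf f_j$. Then $(\mathsf e_j)$ and $(\mathsf f_j)$ are orthonormal systems of bounded functions, $\mathbb E\mathsf e_j=0$, and
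$$
m_{u^*}=a^*\cdot\mathsf e,\qquad n_{a^*}=u^*\cdot\mathsf f.\tag{3.1.3}
$$

**Revealing the matrix.** We now realize $\eta_j$ and $\zeta_j$ as vectors in $\mathbb R^N$ and $\mathbb R^M$, with functions applied coordinatewise. Let $e_j$ and $f_j$ be obtained from the vectors $\mathsf e_j$ and $\mathsf f_j$ by Gram–Schmidt orthonormalization, with an arbitrary choice in case of degeneracy. Let $P_j$ and $\Pi_j$ project on the spans of $e_1,\dots,e_j$ and $f_1,\dots,f_j$.

The vectors are defined in the order $f_1,\eta_1,e_1,\zeta_1,f_2,\dots$, by
$$
\eta_j=P_{j-1}^\perp G^{T}f_j+P_{j-1}\eta_j',\qquad\zeta_j=\Pi_j^\perp Ge_j+\Pi_j\zeta_j',
$$
where the primed vectors are fresh standard Gaussians. Each step reveals one row or column of the unrevealed block of $G$, in a basis determined by the past. Hence the $\eta_j$ and $\zeta_j$ are independent standard Gaussian vectors, independent of $\kappa$.

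At *stage* $t\geq 0$ we condition on $\mathcal F_t=\sigma(\kappa,\eta_1,\dots,\eta_{t+1},\zeta_1,\dots,\zeta_t)$. With $P=P_t$ and $\Pi=\Pi_{t+1}$,
$$
G=\sum_{j\le t+1}f_j(P_{j-1}^\perp\eta_j)^T+\sum_{j\le t}(\Pi_j^\perp\zeta_j)e_j^T+\Pi^\perp\tilde GP^\perp,
$$
where $\tilde G$ is standard Gaussian and independent of $\mathcal F_t$. The vectors $P_{j-1}\eta_j$ and $\Pi_j\zeta_j$ are bounded in probability. By the law of large numbers, $e_j=\mathsf e_j/\sqrt N+o(1)$ and $f_j=\mathsf f_j/\sqrt M+o(1)$.

Define the coordinates
$$
a_j(S)=e_j\cdot x,\qquad c_j(S)=\eta_j\cdot x/\sqrt{ND}.
$$
For $j\le t+1$ they are $\mathcal F_t$-measurable and whp bounded on the shell. Uniformly on the shell,
$$
\mathbf y(S)=\kappa+\sum_{j\le t}a_j\zeta_j+\sqrt{D/\alpha}\sum_{j\le t+1}c_j\mathsf f_j+\Pi^\perp\tilde GP^\perp x+o(\sqrt N).\tag{3.1.4}
$$
This holds outside two events. One lies in $\mathcal F_t$ and has vanishing probability. The other is that $\|G\|+\|\tilde G\|$ exceeds a large multiple of $\sqrt N$, and it has exponentially small probability.

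### 3.2. The Replica Symmetric Upper Bound

Fix $t$ and $\bar a,c\in\mathbb R^{t+1}$. A *cell* consists of the sets $S$ in the shell whose first $t+1$ coordinates lie in a small neighbourhood of $(\bar a,c)$. A quantity has *rate at most* $\Theta$ if, for each $\varepsilon>0$, it is whp at most $e^{N(\Theta+\varepsilon)}$ once the neighbourhood is small enough.

Let $a$ consist of the first $t$ entries of $\bar a$. Finite vectors are padded with zeros. Put
$$
r=|a|^2,\qquad b=(\mathbb En_a\mathsf f_j)_{j\le t+1},\qquad\vartheta=c-(1-r)b,\qquad\bar\Delta^2=\sum_{j\le t+1}(\bar a_j-a_j^*)^2 .
$$

**Lemma 4.** *If $|a|\le L^{-2}$, the contribution of the cell to $Z_d$ has rate at most*
$$
\phi+\tfrac D2\big(q-q_t-\bar\Delta^2-\tfrac\delta2|\vartheta|^2\big).
$$

The hypothesis does not restrict the last entry of $\bar a$. This is what makes the stopping argument below possible.

*Proof.* **Step 1: the weight of one student.** Given $\mathcal F_t$, the vector $\mathbf z=\tilde GP^\perp x$ has independent Gaussian coordinates of variance close to $1-r$. Let $\mathbf b=\sqrt{ND}\sum_jb_jf_j$.

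The event $|\Pi\mathbf z|\le N^{1/4}$ has probability tending to one and is independent of $\Pi^\perp\mathbf z$. On it, $\Pi^\perp\mathbf z=\mathbf z+o(\sqrt N)$ and $\mathbf b\cdot\mathbf z=o(N)$. For an upper bound we may therefore use (3.1.1) to replace $\Pi^\perp\mathbf z$ by $\mathbf z$ in (3.1.4), insert the factor $e^{-\mathbf b\cdot\mathbf z}$, and then drop the event.

Completing the square shifts $\mathbf z$ by $-(1-r)\mathbf b$. Since $V_r$ is Lipschitz, the margin $\varepsilon$ in (3.1.1) and the width of the cell have an arbitrarily small effect. So, outside the exceptional events of (3.1.4), the conditional mean of $e^{-\beta E}$ has rate at most
$$
\tfrac D2(1-r)|b|^2+\alpha\,\mathbb EV_r\big(\kappa+a\cdot\zeta+\sqrt{D/\alpha}\;\vartheta\cdot\mathsf f\big),
$$
uniformly on the cell. As $|V_r''|\le C\beta$, this is at most
$$
G_{\rm r}(r)+D\Big[\tfrac{1-r}2|b|^2+b\cdot\vartheta+C\beta|\vartheta|^2\Big].\tag{3.2.1}
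$$

**Step 2: the size of the cell.** For $u,u'\in\mathbb R^{t+1}$, give site $i$ the field
$$
Y_i=\nu(|u|^2)+(u\cdot\eta)_i+\sqrt D\,(u'\cdot\mathsf e)_i .
$$
On the cell, $N^{-1}\sum_{i\in S}Y_i$ is close to $\nu d+Du\cdot c+Du'\cdot\bar a$. The sum of $\exp\sum_{i\in S}Y_i$ over all sets is $\exp\sum_i\ell(Y_i)$. Since $\ell''\le1/4$, the size of the cell has rate at most
$$
G_{\rm s}(|u|^2)-Du\cdot c+D\big[u'\cdot(a^u-\bar a)+|u'|^2/8\big],\qquad a^u=(\mathbb Em_u\mathsf e_j)_{j\le t+1}.
$$
Taking $u=c$, $u'=0$ and using $G_{\rm s}(\hat r)\le h(d)+D\hat r/2$ shows that the cell is whp empty unless $|c|^2\le3L$. We assume this from now on. Taking $u'=4(\bar a-a^u)$ gives the rate
$$
G_{\rm s}(|u|^2)-Du\cdot c-2D|\bar a-a^u|^2.\tag{3.2.2}
$$

**Step 3: combining the bounds.** Choose $u=b+\delta\vartheta$ and write $\hat r=|u|^2$. Add (3.2.1) and (3.2.2), and substitute $c=\vartheta+(1-r)b$. By Markov's inequality and $\beta\ll\delta$, the contribution of the cell has rate at most
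$$
\mathcal G(r,\hat r)-\tfrac12\delta D|\vartheta|^2-2D|\bar a-a^u|^2.\tag{3.2.3}
$$

Let $\Delta=|a-a^*|$ and $\Gamma=|u-u^*|$. We have $\Delta\le2L^{-2}$ and
$$
q-q_t\le\Delta^2\le\bar\Delta^2+q-q_t .
$$
Lemma 1(b), (3.1.2) and (3.1.3) give $|b-u^*|\le C\sqrt L\Delta$. Hence $|\vartheta|\le C\sqrt L$ and
$$
\Gamma^2\le CL\Delta^2+2\delta^2|\vartheta|^2 .
$$
In particular $\hat r\le3L/2$. Moreover $|r-q|\le2L^{-2}\Delta$ and $|\hat r-\hat q|\le C\sqrt L\,\Gamma$.

The functional $\mathcal G$ is stationary at $(q,\hat q)$, so Lemma 1(a) gives
$$
\begin{aligned}
\mathcal G(r,\hat r)-\phi&\le CD\big[L(r-q)^2+|r-q||\hat r-\hat q|+\delta(\hat r-\hat q)^2\big]\\
&\le CD\big[L^{-1}\Delta^2+\delta^2|\vartheta|^2\big].
\end{aligned}
$$
Finally, Lemma 1(b) and (3.1.3) give $2|\bar a-a^u|^2\ge\bar\Delta^2-CL\delta\Gamma^2$. For small $d_0$, (3.2.3) is thus at most
$$
\phi+\tfrac D2\Delta^2-D\bar\Delta^2-\tfrac14\delta D|\vartheta|^2 .
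$$
The upper bound on $\Delta^2$ completes the proof. ∎

Now fix a large $t$. Say that $S$ *stops* at the first $t'<t$ for which $\sum_{j\le t'+1}a_j(S)^2>L^{-4}$, if there is one.

For sets that stop at $t'$, apply Lemma 4 at stage $t'$. There $\bar\Delta^2\ge(L^{-2}-\sqrt\delta)^2\ge2\delta$, so the rate is at most $\phi-\delta D/2$. For sets that do not stop, apply it at stage $t$. By compactness finitely many cells suffice. Letting $t\to\infty$ gives
$$
N^{-1}\ln Z_d(\beta)\le\phi(d,\beta)+o(1).\tag{3.2.4}
$$

We will also need to know which sets carry this rate. From now on $\varepsilon_t$ denotes positive numbers that tend to zero as $t\to\infty$. They may depend on $\alpha,\gamma,d,\beta$ and change from line to line. The sign $\approx$ means equality up to $\varepsilon_t$, or up to $\varepsilon_t\sqrt N$ for vectors in $\mathbb R^M$. Call $S$ *centred* if its first $t+1$ coordinates satisfy
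$$
\bar a\approx a^*,\qquad c\approx(1-q)u^*.
$$
A set that does not stop and has $\bar\Delta^2+\delta|\vartheta|^2/2\le2(q-q_t)$ is centred. So, for a suitable tolerance,
$$
\text{the sets that are not centred contribute a rate strictly below }\phi.\tag{3.2.5}
$$

### 3.3. Pairs of Students

Fix the stage $t$. Complete the sequences $\eta$ and $\zeta$ with fresh independent Gaussian vectors, and add these to $\mathcal F_t$. With $\nu=\nu(\hat q)$, set
$$
p_i=p\big(\nu+(u^*\cdot\eta)_i\big),\qquad k_\mu=\frac{(\kappa+a^*\cdot\zeta)_\mu}{\sqrt{1-q}} .
$$
Each family is i.i.d., with a law that does not depend on $t$. Let $\Lambda$ be the law of a random set that contains each $i$ independently with probability $p_i$. Put
$$
\tilde x=\frac{\mathbf 1_S-(p_i)_i}{\sqrt{ND}},\qquad W=W(S)=\frac{\tilde G\tilde x}{|\tilde x|},\qquad J=G_{\rm s}(\hat q)-D\hat q(1-q).
$$
Lemma 1(a) gives
$$
J=d\big(L-\hat q/2+O(1)\big)\ge dL/4.\tag{3.3.1}
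$$

For a centred set, (3.1.3) gives $x-\tilde x=m_{u^*}/\sqrt N\approx Px$, so $\tilde x\approx P^\perp x$. Also
$$
N^{-1}\ln\Lambda(S)\approx\nu d+Du^*\cdot c-\mathbb E\ell(\nu+\sqrt{\hat q}z).
$$
Together with (3.1.3) and (3.1.4), this shows that centred sets satisfy
$$
|\tilde x|^2\approx1-q,\qquad N^{-1}\ln\Lambda(S)\approx-J,\qquad\frac{\mathbf y(S)}{\sqrt{1-q}}\approx k+V'(k)+\Pi^\perp W.\tag{3.3.2}
$$

Introduce the weights
$$
g_k(z)=\exp\Big(-\beta\,1\{k+V'(k)+z<0\}-V(k)-V'(k)z-\tfrac12V'(k)^2\Big),
$$
$$
Y(S)=\prod_\mu g_{k_\mu}(W_\mu).
$$
Under the density $g_k\varphi$, the variable $y=z+V'(k)$ has density $e^{-\beta1\{k+y<0\}-V(k)}\varphi(y)$, whose mean is $V'(k)$. Thus
$$
\mathbb E_zg_k(z)=1,\qquad\mathbb E_z\,zg_k(z)=0.\tag{3.3.3}
$$
Let $I=\alpha\mathbb E[g_k\ln g_k]$, averaged over both $k$ and $z$. By stationarity, $\mathcal E=-\alpha\mathbb E(\partial_\beta V)(k)$, which is $\alpha$ times the tilted probability of an error. Hence
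$$
I=-\beta\mathcal E-G_{\rm r}(q)-\tfrac D2\hat q(1-q),\qquad J-I=s.\tag{3.3.4}
$$

Call $S$ *$\varepsilon$-regular* if $|S|/N$, $|\tilde x|^2$ and $N^{-1}\ln\Lambda(S)$ are within $\varepsilon$ of $d$, $1-q$ and $-J$, and if
$$
\sum_{i\in S}(\ln p_i+J/d)_+\le NdL^{2/3}.\tag{3.3.5}
$$
Using $p(y)\le e^y$, a Gaussian shift, Lemma 1(a) and (3.3.1), we get
$$
\mathbb E\,p_i(\ln p_i+J/d)_+\le e^{\nu+\hat q/2}\,\mathbb E\big(\nu+\hat q+J/d+\sqrt{\hat q}z\big)_+\le Cd\sqrt L .
$$
The summands in (3.3.5) are bounded. So whp, by Hoeffding's inequality, (3.3.5) fails with exponentially small $\Lambda$-probability, at a rate independent of $t$.

For two sets, $W$ and $W'$ have correlation $\rho=\tilde x\cdot\tilde x'/(|\tilde x||\tilde x'|)$. Define
$$
B(\rho)=\min_{1/2\le\sigma\le1}e^{2(1-\sigma)NI}\,\mathbb E\big[(Y(S)Y(S'))^\sigma\mid\mathcal F_t\big].
$$

**Lemma 5.** *Suppose $s\ge0$. Sum $\Lambda(S)\Lambda(S')B$ over the $\varepsilon$-regular pairs whose correlation is within $\varepsilon$ of a given $\rho$. As $\varepsilon\to0$, this sum has rate at most*
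$$
-c_0\min\big(dL\rho^2,\ s+dL\sqrt{1-\rho}\big).
$$

*Proof.* The conditional expectation in $B$ is a product over $\mu$. The logarithms of its factors are bounded and continuous in $\rho$, so the law of large numbers holds uniformly in $\rho$. We omit errors that vanish with $\varepsilon$. For regular pairs,
$$
|S\triangle S'|=ND|\tilde x-\tilde x'|^2=2ND(1-q)(1-\rho).\tag{3.3.6}
$$
Hence $|S\triangle S'|\le2Nd(1-\rho)$, $|S\cap S'|\ge\rho Nd$ and $\rho\ge-3\delta$.

Write $g=g_k(z)$ and $g'=g_k(z')$, where $z,z'$ have correlation $\rho$. Put $\chi=\alpha\mathbb E(g-1)^2$. By (3.3.3), the Hermite expansion of $g_k-1$ starts in degree two, so
$$
\alpha\mathbb E(g-1)(g'-1)\le\rho^2\chi.\tag{3.3.7}
$$

Let $X=\ln g$. Both $V'(k)$ and $V(k)+\beta1\{k<0\}$ are $O(\beta e^{-|k|})$. The indicator in $g_k$ differs from $1\{k<0\}$ with probability $O(e^{-|k|})$. The density of $k$ is at most $C\theta$. It follows that
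$$
\alpha\mathbb E|X|^je^{2|X|}\le C\alpha\beta^j\theta\le C\beta^{j-2}dL,\qquad j=2,3.
$$
In particular $\chi\le C_1dL$ for an absolute $C_1$, and $I\le C\alpha\beta^2\theta$. Expanding to second order, and using $\mathbb Eg=1$ and (3.3.7), we obtain
$$
\chi=2I+O(\beta dL),\qquad\alpha\mathbb E\big[(gg')^\sigma-1\big]\le2I\big[\sigma^2(1+\rho^2)-\sigma\big]+C\beta dL.\tag{3.3.8}
$$

We treat three ranges, using $\ln y\le y-1$ in each. A small absolute constant $\rho_0$ is chosen first, and $d_0$ afterwards.

*(i) $|\rho|\le\rho_0$.* With $\sigma=1$, the rate of $B$ is at most $C_1dL\rho^2$. Under $\Lambda\otimes\Lambda$, the quantity $ND\,\tilde x\cdot\tilde x'$ is a sum of independent centred variables bounded by one. Their total variance is at most $\sum p_i^2\le N\delta D+o(N)$. By Chernoff's bound, the probability of the pairs in question has rate at most
$$
-\omega D(1-q)\rho+\tfrac12\delta D\omega^2e^{|\omega|}
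$$
for every real $\omega$. Take $\omega=3C_1L\rho$. If $3C_1\rho_0\le1/100$, then $e^{|\omega|}\le\delta^{-1/2}$, and this rate is at most $-2C_1dL\rho^2$. The total rate is at most $-C_1dL\rho^2$.

*(ii) $\rho_0\le\rho\le1-\rho_0$.* With $\sigma=1/(1+\rho^2)$, (3.3.8) bounds the rate of $B$ by $2I\rho^2/(1+\rho^2)+C\beta dL$. For $S_0\subset S$, condition (3.3.5) gives
$$
\Lambda\{S'\supset S_0\}\le\exp\big(-|S_0|J/d+NdL^{2/3}\big).
$$
There are at most $2^{|S|}$ choices of $S_0=S\cap S'$. Since $I\le J$, the total rate is at most
$$
\frac{2J\rho^2}{1+\rho^2}-\rho J+CdL^{2/3}=-J\,\frac{\rho(1-\rho)^2}{1+\rho^2}+CdL^{2/3}.
$$
By (3.3.1) this is at most $-c_0dL$ for small $d_0$.

*(iii) $\rho\ge1-\rho_0$.* Take $\sigma=1/2$, and note that $\mathbb E\sqrt{gg'}=1-\frac12\mathbb E(\sqrt g-\sqrt{g'})^2$.

The event $|k|\le1$ has probability at least $c_0\theta$, because $\theta|\kappa|$ is half-normal. Given such a $k$, with probability at least $c_0\sqrt{1-\rho}$ the points $z,z'$ lie on opposite sides of the jump of $g_k$, each within $\frac12\sqrt{1-\rho}$ of it. Since $0\le V'\le\beta/2$, we then have $|\sqrt g-\sqrt{g'}|\ge c_0\beta$. So the rate of $B$ is at most
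$$
I-c_0\alpha\beta^2\theta\sqrt{1-\rho}\le I-c_0'I\sqrt{1-\rho}.
$$

Each $S'$ has $\Lambda(S')$ of rate $-J$. For a given $S$, the number of $S'$ has rate at most $h(2d(1-\rho))\le CdL(1-\rho)^{3/4}$. The total rate is therefore at most
$$
-s-c_0'I\sqrt{1-\rho}+CdL(1-\rho)^{3/4}.
$$
As $s+I=J\ge dL/4$, this is at most $-s/2-c_0dL\sqrt{1-\rho}$ when $\rho_0$ is small. ∎

### 3.4. The Lower Bound and Freezing

*Proof of Proposition 3(a).* Suppose $\beta\le\beta_c(d)$, so that $s\geq 0$. Given $\mathcal F_t$, weight the pair $(S,\tilde G)$ by $\Lambda(S)Y(S)$. Then $S$ has law $\Lambda$, and the $W_\mu$ are independent, with densities $g_{k_\mu}\varphi$ and mean zero. By the law of large numbers, the following hold with probability tending to one, for tolerances that tend to zero slowly enough:

- $S$ lies in the shell and is $o(1)$-regular.
- $a_j(S)\to a_j^*$ and $c_j(S)\to\mathbb E[\eta_jp]/D=(1-q)u_j^*$ for $j\le t+1$.
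- $|\Pi W|=o(\sqrt N)$ and $\ln Y(S)=NI+o(N)$.
- The empirical distribution function of $k+V'(k)+W$ is uniformly within $o(1)$ of its limit.

Call $S$ *good* if these conditions hold. The limit law in the last item has a bounded density and gives mass $\mathcal E/\alpha$ to the negative half-line. By (3.3.2) and (3.1.1), good sets have $E\le N(\mathcal E+\varepsilon_t)$.

Return to the original law, and let
$$
\tilde Z=\sum_{S\text{ good}}\Lambda(S)Y(S).
$$
We have just shown that $\mathbb E[\tilde Z\mid\mathcal F_t]\to1$. Good pairs satisfy $YY'\le e^{2(1-\sigma)NI+o(N)}(YY')^\sigma$, so Lemma 5 gives $\mathbb E[\tilde Z^2\mid\mathcal F_t]\le e^{o(N)}$. By the Paley–Zygmund inequality, $\tilde Z\ge1/2$ with conditional probability at least $e^{-o(N)}$, on an event of $\mathcal F_t$ that holds whp. Removing the exponentially unlikely event in (3.1.4) does not change this.

Each term of $\tilde Z$ equals $e^{-Ns+o(N)}$. So with probability at least $e^{-o(N)}$ there are $e^{Ns-o(N)}$ good sets, and then $\ln Z_d\ge N(\phi-\varepsilon_t)$.

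Changing one example changes $\ln Z_d$ by at most $\beta$. By McDiarmid's inequality, deviations of order $N$ from its mean are exponentially unlikely. The lower bound therefore holds whp, after enlarging $\varepsilon_t$. Letting $t\to\infty$ and using (3.2.4) proves the claim for $\beta\le\beta_c$.

For $\beta>\beta_c$, the function $\beta^{-1}\ln Z_d$ is nonincreasing, which gives the upper bound $\beta\phi(d,\beta_c)/\beta_c=-\beta\mathcal E_0(d)$. Convexity of $\ln Z_d$ bounds the limit from below by the tangent to $\phi$ at $\beta_c$. Since $s=0$ there, this tangent is the same line. Letting $\beta\to\infty$ gives the minimum energy. ∎

### 3.5. The Overlap

*Proof of Proposition 3(b).* Take $\beta=\beta_c(d)$, so that $I=J$ and $\phi=-\beta\mathcal E$. Call a set in the shell *low* if $E\le N\mathcal E+o(N)$. One low set already contributes $e^{N\phi-o(N)}$ to $Z_d$. By (3.2.5), whp every low set is centred. By (3.3.2) and (3.1.1), it then satisfies the event $\Omega(S)$ that
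$$
\#\{\mu:(k+V'(k)+\Pi^\perp W)_\mu<-\varepsilon_t\}\le N(\mathcal E+\varepsilon_t)\quad\text{and}\quad|\Pi^\perp W|\le C\sqrt M .
$$

Fix centred sets $S,S'$. Given $\mathcal F_t$, the events $\Omega(S)$ and $\Omega(S')$ are independent of $\Pi\tilde G$. At the cost of a factor $1+o(1)$ we may therefore also require $|\Pi W|,|\Pi W'|\le N^{1/4}$.

By (3.1.3), $V'(k)\approx\Pi V'(k)$, so then $N^{-1}V'(k)\cdot W\approx0$. It follows from (3.3.4) that the product defining $Y$, evaluated at $W+2\varepsilon_t\mathbf 1$, is at least $e^{N(I-\varepsilon_t')}$, where $\varepsilon'_t\to0$. The same holds for $W'$.

Since $\rho\ge-1/2$, shifting both vectors by $2\varepsilon_t\mathbf 1$ changes their joint Gaussian density on these events by a factor at most $e^{N\varepsilon'_t}$. Markov's inequality, together with $I=J$ and (3.3.2), now gives
$$
\mathbb P(\Omega(S)\mid\mathcal F_t)\le e^{N\varepsilon_t}\Lambda(S),
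$$
$$
\mathbb P(\Omega(S)\cap\Omega(S')\mid\mathcal F_t)\le e^{N\varepsilon_t}\Lambda(S)\Lambda(S')B(\rho).
$$
For large $t$, the first bound shows that whp no low set violates (3.3.5). All low sets are thus $\varepsilon_t$-regular. The second bound and Lemma 5 then exclude, for large $t$, low pairs with $\rho$ outside any given neighbourhood of $\{0,1\}$. By (3.3.6),
$$
w\cdot w'/N\approx1-4D(1-q)(1-\rho).
$$
This proves the first assertion.

For the second, take $\beta<\beta_c(d)$, so that $s>0$. By Lemma 5, pairs with $|\rho|\ge\varepsilon$ make an exponentially small contribution to $\mathbb E[\tilde Z^2\mid\mathcal F_t]$. Hence a good pair with $|\rho|<\varepsilon$ exists with probability at least $e^{-o(N)}$.

The minimum of $\max(E(w),E(w'))$ over pairs with overlap in a fixed interval changes by at most one when an example is changed. McDiarmid's inequality therefore gives such a pair whp, with energies at most $N(\mathcal E(d,\beta)+\varepsilon)$. Let $\beta\uparrow\beta_c(d)$. ∎

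## 4. The Learning Curve

Set $\mathcal E_0(0)=\alpha\epsilon_{opt}$ and $\psi(0,\beta)=-\beta\alpha\epsilon_{opt}$. Both extensions are continuous. Proposition 3(a) also holds at $d=0$, by Hoeffding's inequality and a union bound over the $e^{o(N)}$ students in that shell.

The width $\iota_N$ may tend to zero arbitrarily slowly. A diagonal argument and McDiarmid's inequality therefore give the same limits, up to any prescribed error, for windows of small fixed width. By compactness, for every interval $[d',d'']\subset[0,d_0]$ of positive length, the students in that interval satisfy
$$
N^{-1}\ln\sum e^{-\beta E}\to\max_{[d',d'']}\psi(\cdot,\beta),\qquad N^{-1}\min E\to\min_{[d',d'']}\mathcal E_0.\tag{4.1}
$$

Distant students are excluded by union bounds, in the manner of [4,19]. Let $p_+$ be the probability that $w$ errs on an example and $v$ does not, and let $p_-$ be the probability of the reverse. Since
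$$
\epsilon_g'(d)=\frac{2}{\pi\sqrt{\lambda^{-2}+4D}},\tag{4.2}
$$
we have, for $0<d\le1$,
$$
p_++p_-=\frac{\arccos(1-2d)}\pi\le\sqrt d,\qquad p_+-p_-\ge\frac{2d}{\pi\sqrt{\lambda^{-2}+4d}}.\tag{4.3}
$$

### 4.1. Zero Temperature

By Chernoff's bound, the expected number of students at distance $d$ with $E(w)\le E(v)$ has rate at most
$$
h(d)+\alpha\ln\big[1-(\sqrt{p_+}-\sqrt{p_-})^2\big]\le d\ln\frac ed-c_0\min\big(Ad^{3/2},\alpha\sqrt d\big).\tag{4.1.1}
$$
Here we used (4.3) and $(\sqrt{p_+}-\sqrt{p_-})^2\ge(p_+-p_-)^2/(2p_++2p_-)$.

Given $\alpha_->0$, there is $d_1>0$ such that the right side is negative on $[A^{-3/2},d_1]$ for all $\alpha\ge\alpha_-$ and all large $A$. If $\alpha$ exceeds an absolute constant $\alpha_2$, we can take $d_1=1$.

*Proof of Theorem 1.* If $\alpha_1\le\alpha\le\alpha_2$, then large $A$ forces $p_-\le\epsilon_{opt}$ to be small. The argument of the logarithm in (4.1.1) then tends uniformly to $1-\pi^{-1}\arccos(1-2d)$. Since $\alpha_1>\alpha_{GD}$, the left side of (4.1.1) is negative on $[d_1,1]$ for large $A$.

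So for all $\alpha\ge\alpha_1$ and large $A$, whp every student with $E(w)\le E(v)$ has $d<A^{-3/2}$. By Lemma 2, $d_*$ is the unique minimizer of $\mathcal E_0$ on $[0,A^{-3/2}]$, and $\mathcal E_*<\alpha\epsilon_{opt}=\lim E(v)/N$. Statements 1 and 2 now follow from (4.1). For a suitable $\iota_N$, the set $\mathcal M$ then lies whp in the shell at $d_*$, and statement 3 is Proposition 3(b). ∎

*Proof of Theorem 3.* We use the following consequence of the small-load formula [7, chapter 9; 8]. There is $\alpha'>0$ such that, for $\lfloor\alpha'n\rfloor$ independent standard Gaussian vectors in $\mathbb R^n$, whp some sign vector has inner product at least $\sqrt n$ with all of them.

Take $v=\mathbf 1$ and restrict to students with $w_{2i}=-w_{2i-1}$. The differences $\xi^\mu_{2i-1}-\xi^\mu_{2i}$ are independent of the labels. So for a small absolute $\alpha_-$, whp $\min E=0$ at $\alpha=\alpha_-$. If $N$ is odd, the margin absorbs the last coordinate.

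The expected number of students with $E=0$ and $d\le A^{-3/2}$ has rate at most $h(A^{-3/2})-\alpha_-\epsilon_{opt}$. This is negative for $\gamma$ near one, because the first term is $O(\lambda^{-3}\ln\lambda)$ and $\epsilon_{opt}\sim1/(\pi\lambda)$. Statement 1 follows from (4.1.1), statement 2 from statement 1 and this count, and statement 3 from Theorem 1. ∎

### 4.2. Positive Temperature

*Proof of Theorem 2.* For $\beta\le1$, the mean of $\sum e^{-\beta(E(w)-E(v))}$ over students at distance $d$ has, by (4.3), rate at most
$$
d\Big[\ln\frac ed-\frac{2\alpha\beta\lambda}{\pi\sqrt{1+4\lambda^2d}}+\frac{\alpha\beta^2}{\sqrt d}\Big].\tag{4.2.1}
$$
Where this is negative, those students contribute exponentially less than the teacher alone. By Lemma 2(c), $2\alpha\beta_*\lambda/\pi\sim3\ln A$ and $\alpha\beta_*^2=O(\ln^2A/A)$.

Let $K/\alpha\le\beta<\beta_*$. For large $K$ and $\alpha$, (4.2.1) is negative on $[d_0/2,1]$. By (4.1), the limit is $\max_{[0,d_0]}\psi$, and it is attained below $d_0/2$.

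At $d=0$, and at every $d$ with $\beta\ge\beta_c(d)$, we have $\psi=-\beta\mathcal E_0(d)\le-\beta\mathcal E_*$ by Theorem 1. On the other hand, $\partial_\beta(\phi/\beta)=-s/\beta^2$ gives $\psi(d_*,\beta)>-\beta\mathcal E_*$. Every maximizer is thus an interior point with $\beta<\beta_c(d)$, so $s>0$ and $\partial_d\phi=0$ there.

Now let $\beta=\beta_*$. For $A^{-3/2}\le d\le1/\ln A$, the bracket in (4.2.1) is at most $(-3/2+o(1))\ln A$. For $d\ge1/\ln A$ it is also negative, since its first term is $O(\ln\ln A)$ and $\lambda$ is fixed.

For $d\le A^{-3/2}$, either $\psi=-\beta_*\mathcal E_0(d)\leq-\beta_*\mathcal E_*$, or $(d,\beta_*)$ is admissible and $\psi=\phi$. The admissible $d$ form an interval, on which $\phi(\cdot,\beta_*)$ is concave and stationary at $d_*$. So the limit at $\beta_*$ is $-\beta_*\mathcal E_*$.

For $\beta>\beta_*$, use
$$
-\beta\min E\le\ln Z(\beta)\le(\beta/\beta_*)\ln Z(\beta_*).
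$$
Students with $E\ge N(\mathcal E_*+\varepsilon)$ contribute at most $Z(\beta_*)e^{-(\beta-\beta_*)N(\mathcal E_*+\varepsilon)}$, which is an exponentially small part of $Z(\beta)$. Theorem 1 then gives $d\to d_*$. ∎

## 5. Summary

The zero-entropy RS saddle point gives the exact ground state of the Ising perceptron with a noisy teacher, provided that $\alpha\ge\alpha_1>\alpha_{GD}$ and $\alpha\gamma^2/(1-\gamma^2)$ is large enough. Near-minimizers are either almost identical or have overlap $q_*$. To leading order the excess generalization error is given by (2.2.2), and the training error lies below $\epsilon_{opt}$ by one third of that amount. At fixed noise and large load, freezing occurs at a temperature of order $\alpha/\ln\alpha$.

Several predictions of [1] are not addressed: the values of the spinodal points, the disappearance of the transition at higher noise, and the results for the committee machine. Theorem 2 also leaves out temperatures above $\alpha/K$.

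## A. The Saddle Point Equations

We prove Lemma 1.

**The entropic part.** Let $\hat r\le3L/2$, $y=\nu+\sqrt{\hat r}z$ and $\nu_0=-L-\hat r/2$. For $\nu\le\nu_0+1$,
$$
\mathbb Ee^{7y/6}\le Cd^{7/6}e^{7\hat r/72}\le Cd^{49/48}.
$$
We have $e^y-e^{7y/6}\le p(y)\le e^y$ and $\mathbb Ee^y=de^{\nu-\nu_0}$. Hence $\nu_0\le\nu(\hat r)\le\nu_0+1$. Since $p^2\le e^{7y/6}$, it follows that $\mathbb Ep^2\le\delta D$ and $Q\le\delta$.

For $i=1,2$, every derivative of $p^i$ is bounded by a constant times $p^i$. By the heat equation, every derivative of $\mathbb Ep(y)^i$ in $(\nu,\hat r)$ is thus $O(\mathbb Ep^i)$. At $\nu(\hat r)$ we also have $\partial_\nu\mathbb Ep=d-\mathbb Ep^2\ge d/2$. Implicit differentiation of $\ln\mathbb Ep=\ln d$ shows that $\nu$ has bounded derivatives in $(\ln d,\hat r)$. Consequently every derivative of $Q$ in these variables is $O(\delta)$.

**The energetic part.** Uniformly in $\lambda$ and $k$,
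$$
|(\theta\partial_\theta)^j\varrho|\le C_j\theta,\qquad\varrho(k)+\varrho(-k)=2\theta\varphi(\theta k).\tag{A.1}
$$
For $r\le1/2$ and $\beta\le1$, the function $V_r'/\beta$ and each of its derivatives in $(k,r,\beta)$ are $O(e^{-|k|})$. Integrate over $\kappa$ first, and use the heat equation for the dependence through $\sqrt r z$. This shows that $\hat Q$ and each of its derivatives in $(r,\ln d,\ln\beta)$ are $O(\alpha\beta^2\theta/D)=O(\Sigma)$.

Moreover $V'=\beta\varphi\,(1+O(\beta))$, and (A.1) gives $\mathbb E\varphi(\kappa)^2=\theta/(2\pi\sqrt{2+\theta^2})$. Hence $\hat Q(r)=\Sigma(1+O(\delta))\le1.4L$ on $[0,\delta]$. The map $Q\circ\hat Q$ sends this interval into itself with derivative $O(\delta L)$, so it is a contraction. This proves (a).

**The Lipschitz bounds.** The derivative of $n_a$ in a unit direction $\dot a$ is
$$
\sqrt{\alpha/D}\,\big[V_r''\,\dot a\cdot\zeta+2(a\cdot\dot a)\,\partial_rV_r'\big].
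$$
Integrating over $\kappa$ first bounds its second moment by $C\alpha\beta^2\theta/D\le CL$.

The derivative of $m_u$ in a unit direction $\dot u$ is
$$
D^{-1/2}p'\,\big[\dot u\cdot\eta+2\nu'\,u\cdot\dot u\big].
$$
Here $p'\le p$, and Gaussian integration by parts gives
$$
\mathbb Ep^2(\dot u\cdot\eta)^2=\mathbb Ep^2+(u\cdot\dot u)^2\,\mathbb E(p^2)''\le CL\delta D .
$$
So its second moment is at most $CL\delta$. This proves (b).

**The expansion.** Since $G_{\rm s}(0)=h(d)$,
$$
\phi=h(d)+\alpha\mathbb EV(\kappa)+\frac D2\Big[q\hat q-\int_0^q\hat Q-\int_0^{\hat q}Q\Big].\tag{A.2}
$$
Differentiate (2.1.2) implicitly. Up to second order in $(\ln d,\ln\beta)$, the derivatives of $q$ are $O(\delta L^C)$ and those of $\hat q$ are $O(L^C)$. The last term of (A.2) and its first two derivatives are therefore $O(d\delta L^C)$.

With $H=H(k)$,
$$
V(k)=-\beta H+\tfrac12\beta^2H(1-H)+\beta^3H(1-H)\Psi(\beta,H),
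$$
where $\Psi$ is smooth on $[0,1]^2$. We have $\mathbb EH(\kappa)=\epsilon_g(d)$. By (A.1) and $\int H(1-H)\,dk=\pi^{-1/2}$,
$$
\tfrac12\alpha\beta^2\,\mathbb E[H(1-H)]=\tfrac12\alpha\beta^2\theta\int\varphi(\theta k)H(1-H)\,dk=d\Sigma\,(1+O(d)).
$$
The cubic term contributes $O(\alpha\beta^3\theta)=O(\beta dL)$. The error in the last display is a smooth function of $d$, and (A.1) controls derivatives of the cubic term. So both estimates survive differentiation in $(\ln d,\ln\beta)$. This proves (c). ∎

## B. Asymptotics

We prove Lemma 2. Lemma 1(c) gives
$$
s=h(d)-d\Sigma+O(d\sqrt\delta),\qquad\beta\partial_\beta s=-2d\Sigma+O(d\sqrt\delta).
$$
Thus $s$ is positive for $\Sigma\le L/2$ and strictly decreasing beyond that point. It is negative at the admissible boundary, where $\Sigma>1.35L$. Its unique zero is smooth in $d$ and satisfies $\Sigma=L+O(1)$. Furthermore
$$
\mathcal E_0(d)=\max_\beta\frac{-\phi(d,\beta)}\beta=\alpha\epsilon_g(d)-\frac{2d\,(L+O(1))}{\beta_c(d)},\tag{B.1}
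$$
where the maximum is over admissible $\beta$. The last term is $O(\sqrt{\alpha L}\,d^{3/4})$. This proves (a).

Now let $d\le A^{-3/2}$, and let $o(1)$ refer to $A\to\infty$. Since $\alpha\ge1$, we have $\lambda^2d\le A^{-1/2}$. By (4.2), $\epsilon_g'=(1+o(1))2\lambda/\pi$ and $|\epsilon_g''|\le4\lambda^3/\pi$. At admissible points,
$$
\alpha\beta d\,|\epsilon_g''|\le C\sqrt L\,d^{5/4}A^{3/2}\le C\sqrt L\,d^{1/4}=o(1).
$$
Hence
$$
\partial_d\phi=L+\frac\Sigma2-(1+o(1))\frac{2\alpha\beta\lambda}\pi+o(1),\qquad d\,\partial_d^2\phi=-1-\frac\Sigma4+o(1).\tag{B.2}
$$

The maximum in (B.1) implies that, at $\beta=\beta_c(d)$,
$$
\mathcal E_0'=-\partial_d\phi/\beta,\qquad\mathcal E_0''\ge-\partial_d^2\phi/\beta>0 .
$$
On this curve $\Sigma\sim L$ and $(\alpha\beta\lambda)^2=\pi\sqrt{2d}\,A\Sigma$. By (B.2), $\mathcal E_0'$ is negative near zero and positive at $A^{-3/2}$. This proves (b).

At the stationary point, (B.2) and the preceding identity give
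$$
\alpha\beta_*\lambda\sim\frac{3\pi L}4,\qquad\sqrt{2d_*}\sim\frac{9\pi L}{16A}.
$$
Taking logarithms in the second relation gives $L\sim2\ln A$, and the formulas for $d_*$ and $\beta_*$ follow. Finally $\epsilon_g(d_*)-\epsilon_{opt}\sim2\lambda d_*/\pi$, and the last term of (B.1) is asymptotic to $\frac43\alpha\cdot2\lambda d_*/\pi$. This proves (c). ∎
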